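\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtcolorbox{explanation}{colback=blue!5!white,colframe=blue!75!black}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\DG}{\mathrm{DG}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmin}{\lambda_{\min}}
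\newcommand{\bL}{\bar L}

\title{Neural Min-Max Games:\\ A Short Convergence Proof via the Gradient Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two randomly initialized two-layer networks play a zero-sum game that is
strongly convex--concave in their outputs on $n$ samples of dimension $d_0$.
A theorem of Patel and Vlatakis-Gkaragkounis says that alternating gradient
descent--ascent, with suitable fixed step sizes, converges linearly to a saddle
point once the widths are $\widetilde\Omega(n^3/d_0)$. Their argument rests on the
convergence theory of two-sided Polyak--\L{}ojasiewicz games. We give a short proof
that uses none of this theory. It has two parts: (a) an elementary estimate shows
that each step shrinks the gradient norm, which gives the rate, the path length and
the existence of the saddle point together; (b) the required bounds at
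initialization follow from a Hermite expansion and the matrix Chernoff inequality.
For a coupling of bounded norm, the proof also lowers the width to
$\widetilde\Omega(n^{3/2}/\sqrt{d_0})$.
\end{abstract}

\section{Introduction}

A zero-sum game between neural networks is non-convex for one player and
non-concave for the other. Often, however, the payoff is convex--concave in the
\emph{outputs} of the networks. This suggests a natural goal:
\begin{center}
\emph{to carry convex--concave convergence theory from the outputs to the weights.}
\end{center}

\noindent\textbf{Hidden convexity: what is known.}
Games with this hidden structure were studied in \cite{poincare,flokas,sakos}.
Convergence rates for them depend on the Jacobians of the players' maps staying well
conditioned. Patel and Vlatakis-Gkaragkounis \cite{pv} replaced this requirement by
conditions on width and initialization. Their main result
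\cite[Theorem~3.8]{pv} is the linear convergence of alternating gradient
descent--ascent (AltGDA) for wide two-layer networks.

\medskip\noindent\textbf{The P\L{} reduction: what it costs.}
The proof in \cite{pv}, the only one we know of, turns hidden convexity into a
two-sided Polyak--\L{}ojasiewicz (P\L) condition and invokes the convergence
theorem of Yang, Kiyavash and He \cite{yang}. The potential in that theorem is
built from best responses and the value of the game. One must therefore assume that
these exist, bound the initial potential by gradient norms, and tune two time
scales to keep the trajectory near its start. We ask:
\begin{equation}
\parbox{0.8\linewidth}{\centering\itshape
Can convergence in the weights be deduced directly from the monotonicity of the game
in the outputs?}
\tag{$\bigstar$}\label{question}
\end{equation}

\subsection{Setting and Main Contribution}

Let $F(\theta)$ and $G(\phi)$ be the outputs of two networks, each stacked over its
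$n$ samples. As in \cite{pv}, the game is
\begin{equation}
\min_\theta\max_\phi\ \loss\bigl(F(\theta),G(\phi)\bigr),\qquad
\loss(u,v)=\sum_{i=1}^n\ell_i^{(F)}(u_i)+u^\top Av-\sum_{i=1}^n\ell_i^{(G)}(v_i),
\tag{$\Pi$}\label{game}
\end{equation}
with smooth, strongly convex losses $\ell_i$. Progress is measured by the Nash gap
\[
\DG(\theta,\phi)=\sup_{\phi'}\loss\bigl(F(\theta),G(\phi')\bigr)
-\inf_{\theta'}\loss\bigl(F(\theta'),G(\phi)\bigr),
\]
whose zeros are the (global) saddle points. We answer \eqref{question} by giving a
direct proof of the theorem of \cite{pv}.

\begin{informal}[Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Let both players be two-layer networks with Gaussian initialization and generic data
in dimension $d_0$. With high probability, AltGDA with explicit fixed step sizes
converges to a saddle point of \eqref{game}.
\begin{itemize}[nosep]
\item Width $\widetilde\Omega(n^3/d_0)$ suffices.
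\item The Nash gap is below $\epsilon$ after
$\widetilde O\bigl(n(\bL/\mu)^2\log(1/\epsilon)\bigr)$ iterations, where $\bL/\mu$
is the condition number of $\loss$.
\end{itemize}
\end{informal}

\paragraph{A byproduct: narrower networks.}
The proof in \cite{pv} absorbs $\|A\|$ into its constants. Under the same convention
we need only width $\widetilde\Omega(n^{3/2}/\sqrt{d_0})$. At width
$\widetilde\Omega(n^{5/3}/d_0^{1/3})$ we can also drop the hypothesis of \cite{pv}
that the output layers stay bounded during training.

\subsection{Challenges and Our Approach: Keeping Monotonicity in Play}

\textbf{The template from minimization.}
For least squares, Oymak and Soltanolkotabi \cite{os19} pay for each step with a
drop in the residual, so the iterates cannot leave the region where the Jacobian is
well conditioned. In a game, the coupling rotates the residual and its Euclidean
norm can grow.

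\medskip\noindent\textbf{Passing to games: the choice of norm.}
We measure the residual $r=(\nabla_u\loss,-\nabla_v\loss)$ in the norm
$\|J^\top r\|$, where $J$ is the \emph{current} Jacobian. The vector $V=J^\top r$ is
just the signed gradient in the weights. Its norm is a classical Lyapunov function
for monotone games \cite{rosen}. The game in the weights is not monotone, but the
same function still works. To see why, suppose that $\smin(J)\ge1$ and that $J$ is
$\beta$-Lipschitz. Along the flow $\dot w=-V$ the outputs have velocity $-JV$, so
formally
\[
\frac12\frac{d}{dt}\|V\|^2=\langle JV,\dot r\rangle+\langle V,\dot J^\top r\rangle
\le-\mu\|V\|^2+\beta\|V\|^3 .
\]
Thus a small gradient decays exponentially. Lemma~\ref{lem:step} is the rigorous
discrete form of this line. It removes three difficulties.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Path length.} The potential is the speed of the iterates, so their
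path length is bounded by a geometric series.
\item \textbf{Alternation.} It changes a step by $O(\eta^2)$, where $\eta$ is the
step size, and is absorbed with the Taylor remainder.
\item \textbf{Existence.} The iterates are Cauchy and $r$ vanishes at their limit,
which is therefore a saddle point.
\end{itemize}
Appendix~\ref{app:prior} records the ideas that we borrow.

\section{Preliminaries}

Parameters and outputs are vectors with the Euclidean norm, and $\ball(w,R)$ is a
closed ball. For a matrix $B$, we write $\|B\|$ for the operator norm, $\|B\|_\Fr$
for the Frobenius norm, and $\smin(B)=\min_{\|y\|=1}\|B^\top y\|$. The entrywise
product is $\odot$.

\paragraph{The Latent Game.}
We use the following part of \cite[Assumption~2.1]{pv}. The last condition is the
gradient growth condition made there, evaluated at the origin.

\begin{assumption}[Losses]\label{ass:loss}
Each loss $\ell_i$ in \eqref{game} is $\mu$-strongly convex, has an $L$-Lipschitz
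gradient, and satisfies $\|\nabla\ell_i(0)\|\le\gamma$.
\end{assumption}

Put $\bL=L+\|A\|\ge\mu$ and $M=(\nabla_u\loss,-\nabla_v\loss)$. The coupling
contributes the skew-symmetric map $(u,v)\mapsto(Av,-A^\top u)$ to $M$. Hence, for
all $z,z'$,
\begin{equation}\label{eq:mono}
\langle M(z')-M(z),z'-z\rangle\ge\mu\|z'-z\|^2,\qquad
\|M(z')-M(z)\|\le\bL\|z'-z\| .
\end{equation}
Write $w=(\theta,\phi)$ and $z(w)=(F(\theta),G(\phi))$. Let $J(w)$ be the
block-diagonal Jacobian of $z(w)$, and let $r(w)=M(z(w))$ be the \emph{residual}.

\paragraph{Networks and Data.}
The data, dimensions and variances below may differ between the players. We add a
superscript $(F)$ or $(G)$ only when needed.

\begin{assumption}[Two-Layer Networks]\label{ass:net}
Each of $F,G$ has the form $h(W_1,W_2)=W_2\,\psi(W_1X)$, where
$W_1\in\R^{d_1\times d_0}$, $W_2\in\R^{d_2\times d_1}$, and $X\in\R^{d_0\times n}$
has unit columns $x_1,\dots,x_n$. The activation $\psi$ is twice differentiable,
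with $\psi(0)=0$ and $|\psi'|,|\psi''|\le b$. The initial weights are independent,
with law $\mathcal N(0,\sigma_1^2)$ in $W_1$ and $\mathcal N(0,\sigma_2^2)$ in
$W_2$.
\end{assumption}

We write $X^{*k}$ for the matrix with rows $x_i^{\otimes k}$, a Khatri--Rao power of
the data.

\paragraph{Solution Concept.}
A $\mu$-strongly convex function $f$ satisfies
$f(u)-\inf f\le\|\nabla f(u)\|^2/(2\mu)$. Applying this to $\loss(\cdot,v)$ and
$-\loss(u,\cdot)$ gives
\begin{equation}\label{eq:gap}
0\le\DG(w)\le\|r(w)\|^2/(2\mu).
\end{equation}

\paragraph{Standard Tools.}
We quote two general facts, both used only at initialization.

\begin{fact}[Hermite Polynomials {\cite[Section~11.2]{odonnell}}]\label{fact:hermite}
The normalized Hermite polynomials $P_0,P_1,\dots$, with $\deg P_j=j$, are an
orthonormal basis of $L^2(\mathcal N(0,1))$. If $f=\sum_jc_jP_j$ and $g,g'$ are
jointly Gaussian standard normals with correlation $\rho$, then
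$\E f(g)f(g')=\sum_jc_j^2\rho^j$.
\end{fact}

\begin{fact}[Matrix Chernoff {\cite[Theorem~1.1]{tropp}}]\label{fact:chernoff}
Let $Y_j$ be finitely many independent symmetric $n\times n$ random matrices with
$0\preceq Y_j\preceq TI$, and let $m=\lmin(\sum_j\E Y_j)$. Then
$\Pr[\lmin(\sum_jY_j)\le m/2]\le ne^{-m/(8T)}$.
\end{fact}

\section{Our Results}

In AltGDA the maximizer responds to the minimizer's new weights:
\begin{equation}
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta_\theta\nabla_\theta\loss\bigl(F(\theta_t),G(\phi_t)\bigr),\\
\phi_{t+1}&=\phi_t+\eta_\phi\nabla_\phi\loss\bigl(F(\theta_{t+1}),G(\phi_t)\bigr).
\end{aligned}
\tag{AltGDA}
\end{equation}

\begin{definition}[Potential]
Let $V(w)=J(w)^\top r(w)=(\nabla_\theta\loss,-\nabla_\phi\loss)$. The potential at
$w$ is $\|V(w)\|$.
\end{definition}

\subsection{Min-Max Games with Smooth Maps}

Here Assumption~\ref{ass:loss} holds and $F,G$ are arbitrary $C^1$ maps. We suppose
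that $J$ is $\beta$-Lipschitz on a convex product set $\cC=\cC_F\times\cC_G$ and
that, for some $\nu\ge1$,
\begin{equation}\label{eq:eta}
\eta_\theta=\eta_\phi=\eta,\qquad 0<\eta\le\frac{\mu}{10\bL^2\nu^2}.
\end{equation}
The two lemmas below are proved in Appendix~\ref{app:dynamics}.

\begin{lemma}[One Step]\label{lem:step}
Let $w^+$ be the AltGDA successor of $w$. Suppose that
\[
\smin(J(w))\ge1,\qquad\|J(w)\|\le\nu,\qquad8\beta\|V(w)\|\le\mu,
\]
and that $\cC$ contains either the ball $\ball(w,2\eta\|V(w)\|)$ or the two points
$w,w^+$. Then
\[
\|w^+-w\|\le2\eta\|V(w)\|,\qquad\|V(w^+)\|\le(1-\eta\mu/4)\,\|V(w)\| .
\]
\end{lemma}

\begin{lemma}[Whole Trajectory]\label{lem:path}
Suppose that
\[
\smin(J(w_0))\ge2,\qquad\|J(w_0)\|\le\nu-1,\qquad 8\|V(w_0)\|\le\mu R,\qquad
\beta R\le1,
\]
and that $\cC$ contains either $\ball(w_0,R)$ or all the iterates. Then $w_t$
converges to a saddle point $w^*$, and
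\begin{equation}\label{eq:rate}
\|w_t-w^*\|\le R\,(1-\eta\mu/4)^t,\qquad\DG(w_t)\le\mu R^2(1-\eta\mu/4)^{2t}.
\end{equation}
\end{lemma}

\subsection{Min-Max Games with Two-Layer Networks}

We now add Assumption~\ref{ass:net} and check the hypotheses of
Lemma~\ref{lem:path}. The proofs are in Appendix~\ref{app:networks}. For each
network define
\[
\lambda=\lmin(\E\,\xi\xi^\top),\qquad\text{where }\xi=\psi(X^\top g),\quad
g\sim\mathcal N(0,\sigma_1^2I_{d_0}).
\]

\begin{lemma}[Feature Covariance]\label{lem:kernel}
Let $c_j$ be the Hermite coefficients of $a\mapsto\psi(\sigma_1a)$. For every
$k\ge1$ we have $\lambda\ge\smin(X^{*k})^2\sum_{j\ge k}c_j^2$. The sum is positive
if $\psi$ is nonlinear and $\sigma_1>0$.
\end{lemma}

Assume from now on that $\lambda>0$ for both networks. Fix $\delta\in(0,1)$ and put
\[
\kappa=\max_{F,G}\frac{b^2n(\sigma_1^2+d_2\sigma_2^2)}{\lambda},\qquad
\omega=\max_{F,G}\,b\sigma_1\sigma_2\sqrt{d_1d_2},\qquad
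\Lambda=8\log\frac{24\kappa}{\delta}.
\]
In the regime of \cite{pv}, $\kappa=O(n)$ and $\omega=O(1)$.

\begin{lemma}[Smoothness and Initialization]\label{lem:init}
Let $h$ be either network, with Jacobian $Dh$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item On the convex set $\{\|W_2\|\le\chi\}$, $Dh$ is Lipschitz with constant
$b(2+\chi)\|X\|$.
\item If $d_1\ge2\kappa\Lambda^2$, then with probability at least $1-\delta/2$ the
initial weights satisfy
\[
\smin(Dh)\ge\tfrac12\sqrt{\lambda d_1},\quad
\|Dh\|\le\sqrt{\kappa\Lambda\lambda d_1},\quad
\|h\|_\Fr\le\omega\Lambda\sqrt n,\quad
\|W_2\|\le\sigma_2\sqrt{\Lambda d_1d_2}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[AltGDA in the Game \eqref{game}]\label{thm:main}
Let $\nu=5\sqrt{\kappa\Lambda}$ and
$R=8\nu\sqrt{2n}\,(\gamma+\bL\omega\Lambda)/\mu$. Suppose that each network, for its
own number $\chi\ge0$, satisfies
\begin{equation}\label{eq:width}
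d_1\ge\max\bigl\{2\kappa\Lambda^2,\ 16\,b(2+\chi)\|X\|R/\lambda\bigr\}.
\end{equation}
Take any $0<\eta\le\mu/(10\bL^2\nu^2)$, and run AltGDA with each player using its
own step size $16\eta/(\lambda d_1)$. With probability at least $1-\delta$, the
following holds. If either
\begin{enumerate}[label=(\alph*),nosep]
\item $\chi\ge\sigma_2\sqrt{\Lambda d_1d_2}+4R/\sqrt{\lambda d_1}$ for both
networks, or
\item all iterates of both networks satisfy $\|W_2\|\le\chi$,
\end{enumerate}
then $(\theta_t,\phi_t)$ converges to a saddle point, each player's weights are
within $4R(\lambda d_1)^{-1/2}(1-\eta\mu/4)^t$ of their limit, and
$\DG(\theta_t,\phi_t)\le\mu R^2(1-\eta\mu/4)^{2t}$.
\end{theorem}

In the asymptotic form below, $\widetilde O$ and $\widetilde\Omega$ hide logarithmic
factors, including powers of $\log(1/\delta)$. Constants may depend on
$\mu,L,\gamma,\psi,\sigma_1,d_2,k$. Appendix~\ref{app:clar} compares these
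conventions with \cite{pv}.

\begin{corollary}[The Theorem of \cite{pv}, with Smaller Widths]\label{cor:main}
Suppose that $\psi$ is nonlinear and that each network satisfies
\[
\sigma_1\sigma_2=O\bigl((d_0d_1)^{-1/2}\bigr),\qquad d_0\le n,\qquad
\smin(X^{*k})=\Omega(1),\qquad\|X\|=O\bigl(\sqrt{n/d_0}\bigr).
\]
With probability at least $1-\delta$, AltGDA with the step sizes of
Theorem~\ref{thm:main} converges exponentially fast to a saddle point in each of the
following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item Both networks have $\|W_2\|=O(1)$ along the trajectory and
$d_1=\widetilde\Omega\bigl((1+\|A\|)\,n^{3/2}/\sqrt{d_0}\bigr)$.
\item $\|A\|=O(1)$, and both networks have
$d_1=\widetilde\Omega(n^{5/3}/d_0^{1/3})$.
\end{enumerate}
In particular, under the hypotheses of \cite[Theorem~3.8]{pv}, the widths
$\widetilde\Omega(\mu_\theta^2n^3/d_0^{(F)})$ and
$\widetilde\Omega(\mu_\phi^2n^3/d_0^{(G)})$ suffice, where $\mu_\theta,\mu_\phi$ are
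the strong convexity moduli of the two players.
\end{corollary}

\section{Conclusion \& Future Directions}

A single contraction estimate for the gradient norm replaces the P\L{} machinery of
\cite{pv}. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The two proofs side by side.}\label{tab}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
&\textbf{Proof in \cite{pv}}&\textbf{This proof}\\
\midrule
Convergence&P\L{} reduction and the theorem of \cite{yang}&Lemma~\ref{lem:step}\\
Potential&weighted best-response gaps&gradient norm\\
Initial potential&separate estimate \cite[Lemma~E.4]{pv}&$\|V\|\le\|J\|\,\|r\|$\\
Saddle point&assumed to exist&limit of the iterates\\
Network estimates&quoted from \cite{song}&Lemmas~\ref{lem:kernel} and~\ref{lem:init}\\
Width, $\|A\|=O(1)$&$\widetilde\Omega(n^3/d_0)$&$\widetilde\Omega(n^{3/2}/\sqrt{d_0})$\\
\bottomrule
\end{tabularx}
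\end{table}

Lemmas~\ref{lem:step} and~\ref{lem:path} do not depend on the architecture, so
deeper networks would need only their own version of the network estimates. Two
cases are outside the method: ReLU networks, whose Jacobians are not Lipschitz, and
latent games with $\mu=0$, where no contraction is available to pay for the motion
of the Jacobian.

\begin{thebibliography}{99}\small
\bibitem{agazzi} A.~Agazzi and J.~Lu. Temporal-difference learning with nonlinear
function approximation: lazy training and mean field regimes. \emph{MSML}, 2021.
arXiv:1905.10917.
\bibitem{balaji} Y.~Balaji, M.~Sajedi, N.~M.~Kalibhat, M.~Ding, D.~St\"oger,
M.~Soltanolkotabi and S.~Feizi. Understanding overparameterization in generative
adversarial networks. \emph{ICLR}, 2021. arXiv:2104.05605.
\bibitem{chizat} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in
differentiable programming. \emph{NeurIPS}, 2019.
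\bibitem{combettes} P.~L.~Combettes and B.~C.~V\~u. Variable metric quasi-Fej\'er
monotonicity. \emph{Nonlinear Analysis} 78:17--31, 2013.
\bibitem{flokas} L.~Flokas, E.-V.~Vlatakis-Gkaragkounis and G.~Piliouras. Solving
min-max optimization with hidden structure via gradient descent ascent.
\emph{NeurIPS}, 2021. arXiv:2101.05248.
\bibitem{gorbunov} E.~Gorbunov, N.~Loizou and G.~Gidel. Extragradient method:
$O(1/K)$ last-iterate convergence for monotone variational inequalities and
connections with cocoercivity. \emph{AISTATS}, 2022.
\bibitem{mourrat} J.-C.~Mourrat. PL conditions do not guarantee convergence of
gradient descent-ascent dynamics. arXiv:2602.16517, 2026.
\bibitem{nguyen} Q.~Nguyen and M.~Mondelli. Global convergence of deep networks with
one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
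University Press, 2014.
\bibitem{os19} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning:
gradient descent takes the shortest path? \emph{ICML}, 2019. arXiv:1812.10004.
\bibitem{os20} S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization:
global convergence guarantees for training shallow neural networks.
\emph{IEEE J. Sel. Areas Inf. Theory} 1(1):84--105, 2020. arXiv:1902.04674.
\bibitem{pv} D.~Patel and E.-V.~Vlatakis-Gkaragkounis. Solving neural min-max games:
the role of architecture, initialization \& dynamics. \emph{NeurIPS}, 2025.
arXiv:2512.00389.
\bibitem{rosen} J.~B.~Rosen. Existence and uniqueness of equilibrium points for
concave $n$-person games. \emph{Econometrica} 33(3):520--534, 1965.
\bibitem{sakos} I.~Sakos, E.-V.~Vlatakis-Gkaragkounis, P.~Mertikopoulos and
G.~Piliouras. Exploiting hidden structures in non-convex games for convergence to
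Nash equilibrium. \emph{NeurIPS}, 2023. arXiv:2312.16609.
\bibitem{song} C.~Song, A.~Ramezani-Kebrya, T.~Pethick, A.~Eftekhari and V.~Cevher.
Subquadratic overparameterization for shallow neural networks. \emph{NeurIPS}, 2021.
arXiv:2111.01875.
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12(4):389--434, 2012.
\bibitem{poincare} E.-V.~Vlatakis-Gkaragkounis, L.~Flokas and G.~Piliouras.
Poincar\'e recurrence, cycles and spurious equilibria in gradient-descent-ascent for
non-convex non-concave zero-sum games. \emph{NeurIPS}, 2019.
\bibitem{yang} J.~Yang, N.~Kiyavash and N.~He. Global convergence and variance
reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS},
2020.
\end{thebibliography}

\appendix

\section{Further Discussion of Prior Work}\label{app:prior}

\paragraph{Min-max dynamics.}
The gradient norm is a Lyapunov function in Rosen's work on concave games
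\cite{rosen} and in later last-iterate analyses such as \cite{gorbunov}. There the
game is monotone in the variables being updated. Contracting in one norm and then
paying for a small change of norm is the usual device for variable-metric methods
\cite{combettes}. Lemma~\ref{lem:step} combines these two ideas. Mourrat
\cite{mourrat} showed that the descent--ascent flow can circle a saddle point under a
two-sided P\L{} condition. An equal-step result like Lemma~\ref{lem:path} therefore
has to use more than that condition.

\paragraph{Overparameterization.}
The invariant in the proof of Lemma~\ref{lem:path} is modeled on
\cite[Theorem~2.1]{os19}, with the gradient norm in place of the misfit. The
smallness condition in that lemma parallels those for minimization in
\cite{chizat,song}. Two earlier works treat non-gradient dynamics near
initialization. Agazzi and Lu \cite{agazzi} analyze the temporal-difference flow
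using the distance to the solution in a metric frozen at time zero. Balaji et al.\
\cite{balaji} analyze a neural generator against a linear discriminator using
time-varying linear systems.

\paragraph{Random features.}
We claim no novelty for Lemmas~\ref{lem:kernel} and~\ref{lem:init}. The use of
Hermite expansions, Khatri--Rao powers, truncation and the matrix Chernoff bound
follows \cite{os20,nguyen}. The smoothness estimate is that of
\cite[Lemma~3]{song} up to constants.

\section{Proofs about the Gradient Norm \& AltGDA}\label{app:dynamics}

\begin{explanation}
Up to $O(\eta^2)$, one step moves the outputs by $-\eta JV$. By monotonicity this
shrinks the residual in the old norm $\|J^\top\cdot\|$. Passing to the new Jacobian
costs at most half of the gain.
\end{explanation}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $z=(u,v),r,J,V$ for the values at $w$, add a superscript $+$ for those at
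$w^+$, and put $p=JV$. Since $\smin(J)\ge1$, we have $\|r\|\le\|V\|$, so
$\|V\|^2=\langle r,p\rangle\le\|V\|\|p\|$. Together with the hypotheses and
\eqref{eq:eta}, this gives
\[
\|V\|\le\|p\|\le\nu\|V\|,\qquad\beta\|V\|^2\le\tfrac18\mu\|p\|,\qquad
\eta\mu\le\eta\bL\nu^2\le\tfrac1{10}.
\]
We also use Taylor's bound: for $w'\in\cC$,
\begin{equation}\label{eq:taylor}
\|z(w')-z-J(w'-w)\|\le\tfrac12\beta\|w'-w\|^2 .
\end{equation}

\emph{Step 1: the motion of the outputs.}
We have $\|\theta^+-\theta\|\le\eta\|V\|$, so $(\theta^+,\phi)\in\cC$ under either
hypothesis on $\cC$. By \eqref{eq:taylor},
$\|u^+-u\|\le\eta\|p\|+\frac12\beta\eta^2\|V\|^2\le2\eta\|p\|$. The update rule reads
\[
w^+-w=-\eta V+\zeta,\qquad
\zeta=\bigl(0,\ \eta\,DG(\phi)^\top A^\top(u^+-u)\bigr),
\]
and $\|\zeta\|\le2\eta^2\bL\nu\|p\|\le\eta\|V\|$. Thus $\|w^+-w\|\le2\eta\|V\|$,
which is the first claim, and $w^+\in\cC$. By \eqref{eq:taylor} again,
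$z^+=z-\eta p+e$ with
\[
\|e\|\le\nu\|\zeta\|+2\beta\eta^2\|V\|^2\le3\eta^2\bL\nu^2\|p\|\le\eta\|p\| .
\]

\emph{Step 2: contraction in the old norm.}
By \eqref{eq:mono}, $\langle p,M(z-\eta p)-r\rangle\le-\eta\mu\|p\|^2$ and
$\|r^+-M(z-\eta p)\|\le\bL\|e\|$. Also $\|r^+-r\|\le2\eta\bL\|p\|$. Therefore
\begin{align*}
\|J^\top r^+\|^2&=\|V\|^2+2\langle p,r^+-r\rangle+\|J^\top(r^+-r)\|^2\\
&\le\|V\|^2-\bigl(2\eta\mu-6\eta^2\bL^2\nu^2-4\eta^2\bL^2\nu^2\bigr)\|p\|^2\\
&\le\|V\|^2-\eta\mu\|p\|^2\le(1-\eta\mu/2)^2\|V\|^2 .
\end{align*}

\emph{Step 3: the change of norm.}
We have $\|J^+-J\|\le2\eta\beta\|V\|\le\eta\mu/4$ and $\|r^+\|\le\|J^\top r^+\|$.
Hence
\[
\|V^+\|\le(1+\eta\mu/4)\|J^\top r^+\|\le(1+\eta\mu/4)(1-\eta\mu/2)\|V\|
\le(1-\eta\mu/4)\|V\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $V_t=V(w_t)$. We show by induction that
\begin{equation}\label{eq:invariant}
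\|w_t-w_0\|+\tfrac8\mu\|V_t\|\le R .
\end{equation}
This holds for $t=0$. If it holds for $t$, then $8\beta\|V_t\|\le\mu$ and
$\|J(w_t)-J(w_0)\|\le\beta R\le1$, so $\smin(J(w_t))\ge1$ and $\|J(w_t)\|\le\nu$.
Moreover $\ball(w_t,2\eta\|V_t\|)\subseteq\ball(w_0,R)$, because $2\eta\le8/\mu$.
Thus Lemma~\ref{lem:step} applies, and gives $\|V_{t+1}\|\le(1-\eta\mu/4)\|V_t\|$ and
\begin{equation}\label{eq:pay}
\|w_{t+1}-w_t\|\le2\eta\|V_t\|\le\tfrac8\mu\bigl(\|V_t\|-\|V_{t+1}\|\bigr).
\end{equation}
This proves \eqref{eq:invariant} for $t+1$.

It follows that $\|r(w_t)\|\le\|V_t\|\le\frac18\mu R(1-\eta\mu/4)^t$ for all $t$.
Summing \eqref{eq:pay} shows that $w_t$ has a limit $w^*$, with
$\|w_t-w^*\|\le8\|V_t\|/\mu$. By continuity $r(w^*)=0$. Now \eqref{eq:gap} shows
that $w^*$ is a saddle point and completes the proof of \eqref{eq:rate}.
\end{proof}

\section{Proofs for Min-Max Games with Two-Layer Networks}\label{app:networks}

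\begin{explanation}
The singular values of a network's Jacobian grow like $\sqrt{d_1}$, while its
Lipschitz constant does not grow. After the weights are rescaled to make the least
singular value at least $2$, the constant $\beta$ is proportional to $1/d_1$. The
width condition is then just $\beta R\le1$.
\end{explanation}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $\Gamma_j=(\langle x_i,x_{i'}\rangle^j)_{i,i'}$. This is the Gram matrix of the
vectors $x_i^{\otimes j}$, so it is positive semidefinite with unit diagonal. By
Fact~\ref{fact:hermite}, $\E\,\xi\xi^\top=\sum_{j\ge0}c_j^2\Gamma_j$. Let
$\alpha=\lmin(\Gamma_k)=\smin(X^{*k})^2$. Entrywise products of positive
semidefinite matrices are positive semidefinite, so for $j\ge k$,
\[
\Gamma_j-\alpha I=(\Gamma_k-\alpha I)\odot\Gamma_{j-k}\succeq0 .
\]
This gives the bound. If $\sum_{j\ge k}c_j^2=0$, then $\psi$ is a polynomial with
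bounded derivative and $\psi(0)=0$, hence linear.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Put $\Psi=\psi(W_1X)$ and $S=\psi'(W_1X)$. The derivative in the direction
$U=(U_1,U_2)$ is
\begin{equation}\label{eq:jac}
Dh[U]=U_2\Psi+W_2\bigl(S\odot(U_1X)\bigr).
\end{equation}

(i) Take two points $W,\hat W$ of the set at distance $\Delta$, and a unit direction
$U$. The difference of \eqref{eq:jac} at these points is
\[
U_2(\hat\Psi-\Psi)+(\hat W_2-W_2)\bigl(\hat S\odot(U_1X)\bigr)
+W_2\bigl((\hat S-S)\odot(U_1X)\bigr).
\]
We have $\|\hat\Psi-\Psi\|_\Fr\le b\|X\|\Delta$ and $\|U_1X\|_\Fr\le\|X\|$. The
entries of $\hat S$ are bounded by $b$. Those of $\hat S-S$ are bounded by $b\Delta$,
since $\|x_i\|=1$. So the three terms have Frobenius norms at most $b\|X\|\Delta$,
$b\|X\|\Delta$ and $\chi b\|X\|\Delta$.

(ii) Let $Z$ be any nonzero centered Gaussian vector. Diagonalizing its covariance
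writes $Q=\|Z\|^2/\E\|Z\|^2$ as a convex combination of squared standard normals.
Jensen's inequality then gives $\E e^{Q/4}\le\sqrt2$. Using Markov's inequality and
$Q\mathbf 1_{Q>\Lambda}\le8e^{Q/8}e^{(Q-\Lambda)/8}$, we get
\begin{equation}\label{eq:gauss}
\Pr[Q>\Lambda]\le\sqrt2e^{-\Lambda/4}\le\frac{\delta}{24},\qquad
\E[Q\mathbf 1_{Q>\Lambda}]\le12e^{-\Lambda/8}\le\frac1{2\kappa}.
\end{equation}
Here $\kappa\ge n\ge1$, because $|\psi(a)|\le b|a|$ gives
$n\lambda\le\E\|\xi\|^2\le b^2\sigma_1^2n\le\kappa\lambda$.

\emph{Upper bounds.}
Apply \eqref{eq:gauss} to $W_1X$, to $W_2$, and, conditionally on $W_1$, to
$h=W_2\Psi$. With probability at least $1-\delta/8$,
\[
\|\Psi\|_\Fr^2\le b^2\|W_1X\|_\Fr^2\le\Lambda b^2\sigma_1^2nd_1,\qquad
\|W_2\|_\Fr^2\le\Lambda\sigma_2^2d_1d_2,\qquad
\|h\|_\Fr^2\le\Lambda\sigma_2^2d_2\|\Psi\|_\Fr^2 .
\]
These give the claims about $h$ and $W_2$. By \eqref{eq:jac} and $\|X\|^2\le n$,
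they also give
\[
\|Dh\|^2\le\|\Psi\|_\Fr^2+b^2n\|W_2\|_\Fr^2\le\kappa\Lambda\lambda d_1 .
\]

\emph{Lower bound.}
The adjoint of $U_2\mapsto U_2\Psi$ is $B\mapsto B\Psi^\top$, so
$\smin(Dh)^2\ge\lmin(\Psi^\top\Psi)$. Let $g_1,\dots,g_{d_1}$ be the rows of $W_1$,
and put
\[
\xi_j=\psi(X^\top g_j),\qquad Q_j=\frac{\|X^\top g_j\|^2}{\sigma_1^2n},\qquad
Y_j=\xi_j\xi_j^\top\mathbf 1_{Q_j\le\Lambda}.
\]
Then $\Psi^\top\Psi\succeq\sum_jY_j$. Since $\|\xi_j\|^2\le\kappa\lambda Q_j$, we
have $0\preceq Y_j\preceq\kappa\lambda\Lambda I$. For the same reason
\eqref{eq:gauss} gives $\|\E\,\xi\xi^\top-\E Y_j\|\le\lambda/2$, and so
$\E Y_j\succeq\frac12\lambda I$. By Fact~\ref{fact:chernoff},
$\lmin(\sum_jY_j)\ge\lambda d_1/4$ except with probability at most
\[
ne^{-d_1/(16\kappa\Lambda)}\le ne^{-\Lambda/8}\le\delta/24 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, Lemma~\ref{lem:init}(ii) holds for both
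networks. Take as new coordinates each player's weights multiplied by its own factor
$s=\sqrt{\lambda d_1}/4$. This divides that player's Jacobian by $s$, divides the
Lipschitz constant of the Jacobian by $s^2$, and multiplies the step size by $s^2$.
Both step sizes become $\eta$, so \eqref{eq:eta} holds. In the new coordinates,
\begin{gather*}
\smin(J(w_0))\ge2,\qquad\|J(w_0)\|\le4\sqrt{\kappa\Lambda}\le\nu-1,\\
\|V(w_0)\|\le\nu\bigl(\|M(0)\|+\bL\|z(w_0)\|\bigr)
\le\nu\sqrt{2n}\,(\gamma+\bL\omega\Lambda)=\mu R/8 .
\end{gather*}
Let $\cC$ be the convex product set on which the original weights of both networks
satisfy $\|W_2\|\le\chi$. By Lemma~\ref{lem:init}(i), $J$ is $\beta$-Lipschitz on
$\cC$ with
\[
\beta=\max_{F,G}\frac{16\,b(2+\chi)\|X\|}{\lambda d_1},
\]
and \eqref{eq:width} gives $\beta R\le1$. On $\ball(w_0,R)$ we have
$\|W_2\|\le\sigma_2\sqrt{\Lambda d_1d_2}+R/s$, so in case (a) $\cC$ contains this
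ball. In case (b) it contains all the iterates. Apply Lemma~\ref{lem:path} and undo
the scaling.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Lemma~\ref{lem:kernel} gives $\lambda=\Omega(1)$, and the variance condition gives
$\sigma_2\sqrt{d_1d_2}=O(1)$. Hence
\[
\kappa=O(n),\qquad\omega=O(1),\qquad\Lambda=\widetilde O(1),\qquad
R=\widetilde O\bigl((1+\|A\|)n\bigr).
\]
As $d_0\le n$, condition \eqref{eq:width} holds once
\[
d_1=\widetilde\Omega\bigl((1+\chi)(1+\|A\|)\,n^{3/2}/\sqrt{d_0}\bigr).
\]
For (i), use case (b) with $\chi=O(1)$. For (ii), use case (a) with
$\chi=\widetilde O(1+n/\sqrt{d_1})$. The condition then asks for
$d_1=\widetilde\Omega(n^{3/2}/\sqrt{d_0})$ and
$d_1^{3/2}=\widetilde\Omega(n^{5/2}/\sqrt{d_0})$. Both follow from
$d_1=\widetilde\Omega(n^{5/3}/d_0^{1/3})$.

Finally, take $\mu=\min\{\mu_\theta,\mu_\phi\}$ in the setting of \cite{pv}. The
variance condition is the one in its Theorem~3.8, and the data conditions are its
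Assumption~2.5. Its Assumption~2.4 bounds $\|W_2\|$ along the trajectory. Its
Assumption~2.1 bounds each of the $n^2$ blocks of $A$, so $\|A\|=O(n)$. Case (i)
thus needs at most width $\widetilde\Omega(n^{5/2}/\sqrt{d_0})$, and
$n^{5/2}/\sqrt{d_0}\le n^3/d_0$.
\end{proof}

\section{Clarifications}\label{app:clar}

\subsection{Step Sizes and Rate}
Theorem~3.8 of \cite{pv} asserts convergence for appropriately chosen fixed step
sizes. Its proof makes a two-time-scale choice \cite[Lemma~E.7]{pv}. Our proof makes
the different choice in Theorem~\ref{thm:main}, and we do not analyze theirs. With
the largest allowed $\eta$ we have $\eta\mu=\mu^2/(250\bL^2\kappa\Lambda)$, which
gives the iteration count in the Informal Theorem. It is quadratic in the condition
number, while the count in \cite{pv} is cubic.

\subsection{Hidden Constants}
The suppressed factor in the proof of \cite[Theorem~G.3]{pv} depends on $\psi$,
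$\sigma_1$, the Khatri--Rao order, the bound on $\|W_2\|$, and $\|A\|$. That proof
also suppresses the additive constants of the gradient growth condition, and does not
track $d_2$. We treat the moduli $\mu_\theta,\mu_\phi$ as constants too. The stated
widths cannot be meant uniformly as these tend to $0$: multiplying $\loss$ by a small
number and dividing the step sizes by it leaves the trajectory unchanged, so that
reading would impose no width at all. Theorem~\ref{thm:main} hides no constants, and
its width condition involves the objective only through $\bL/\mu$ and $\gamma/\mu$.

\subsection{Hypotheses}
Nonlinearity of $\psi$ is also needed in \cite{pv}, whose Remark~G.4 excludes all odd
activations and hence the linear ones. Our proof allows nonlinear odd activations such
as $\tanh$. It does not use the scaling condition
$\tau^{r_1}|\psi(a)|\le|\psi(\tau a)|\le\tau^{r_2}|\psi(a)|$ of
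\cite[Theorem~3.8]{pv}, nor the existence of saddle points and best responses
\cite[Assumption~2.8]{pv}.

\end{document}
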